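# No-Regret Learning in Asymmetric Bertrand Oligopolies: A Universal Share of Monopoly Profit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bertrand model predicts that price competition leaves no profit to any firm except possibly the most efficient one. Nadav and Piliouras showed that this prediction fails for identical firms with linear demand when the firms are only assumed to have no regret. For identical firms, the best attainable profit follows from work of Feldman, Lucier and Nisan on auctions. For firms with different costs, a constant share of monopoly profit was known to be attainable only for two firms and a restricted class of demand curves.

We settle the asymmetric case. In every market with $n$ firms, whatever the demand curve and the marginal costs, some no-regret history gives each firm at least a fraction $e^{1-n}$ of its own monopoly profit. There is no market in which this fraction can be improved. The same holds for firm-specific profit functions and for economies of scale. We also characterize all profit vectors that no-regret play can sustain. If firms never quote below cost, the same constant becomes a sharp threshold on the advantage of the leading firm: up to the threshold the full guarantee survives, and beyond it the Bertrand paradox can return.

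## 1 Introduction

A basic question of oligopoly theory is how much profit survives when a few firms sell the same good. In the Bertrand model, each firm quotes a price and the cheapest firm serves the market. With equal marginal costs, Nash equilibrium leaves no profit, a conclusion known as the Bertrand paradox. With unequal costs, the conventional equilibrium gives the whole market to the most efficient firm [4]. Correlation does not help, since in a correlated equilibrium the market price never exceeds the second lowest marginal cost [9].

Firms that trade repeatedly need not play an equilibrium of the one-shot game. A weaker hypothesis is that each firm has *no regret*: in the long run it does as well as the best fixed price in hindsight. The static counterpart of this hypothesis is coarse correlated equilibrium (CCE) [12, 11]. Nadav and Piliouras [13] showed that in Cournot markets with linear demand, no regret forces prices to their Nash level. For Bertrand markets with linear demand and identical linear costs, they built on [2] to construct a CCE in which all firms profit. They report about 17% of the monopoly profit for a duopoly.

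Feldman, Lucier and Nisan [8] proved that with $n$ identical bidders, the revenue in a CCE of a first-price auction can be as low as a fraction $1-ne^{1-n}$ of the value, and no lower. In pricing terms, each of $n$ identical firms can earn a fraction $e^{1-n}$ of the monopoly profit. Their setting has inelastic demand, but for identical firms other demand curves amount to a change of variable, and we claim no novelty for that case. For unequal bidders they bound worst-case revenue and welfare. Zhang [15] studies such revenue guarantees under incomplete information.

The work closest to ours is that of Maiti, Liu, Jamieson and Ratliff [10], who consider prices on a grid. For two identical firms and any nonincreasing demand, they obtain a share $1/(4e^2)$ for each firm. For two firms with different costs, they obtain a constant share for a class of demand curves that includes the constant, linear, quadratic and exponential ones. They also report a surprising numerical finding: in the CCE that is best for the high-cost firm, the shares of both firms barely move as the cost gap widens.

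### 1.1 Our results

Call a firm's profit divided by its own monopoly profit its *share*. Our general model allows each firm its own demand and cost functions. In it we prove the following.

1. In **every** market, the largest share that no-regret play can give to all $n$ firms at once is exactly $e^{1-n}$. Exact CCEs with finite support come arbitrarily close to it (Theorem 3.1).
2. The sustainable profit vectors are characterized by an explicit family of one-dimensional integral inequalities (Theorem 3.2).

For a common demand curve and arbitrary constant marginal costs, we obtain more.

3. All but the $k-1$ most efficient firms have a total share of at most $e^{1-k}$. The profit vector that is best for the least efficient firm is unique and explicit. In a duopoly it gives both firms the share $1/e$ at every cost gap, which is an exact continuous-price form of the observation in [10] (Theorem 4.2).
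4. Suppose that no firm quotes below its cost. The share $e^{1-n}$ remains attainable if the leader's conventional equilibrium share is at most $e^{1-n}$. For every larger value there is a market in which all its rivals earn nothing (Theorem 4.3).
5. On fine price grids the constant $e^{1-n}$ persists, with an error linear in the tick size (Theorem 4.4).

| Market | Earlier guarantee for each firm | This paper |
|---|---|---|
| Identical firms | Positive [13]; $e^{1-n}$, tight [8] | Recovered |
| Two firms, unequal costs | A constant, for some demands [10] | **$1/e$, tight for every demand** |
| $n\ge3$ unequal firms | None known to us | **$e^{1-n}$, tight in every market** |

Table 1: Shares of monopoly profit under no regret

Bounding the price distribution by the deviation constraints is an idea from [8]. What we add is an identity, Lemma 3.3(b), from which all data of the market cancel, together with a fixed-point argument that balances unequal firms. The latter uses the price-player device of general equilibrium theory [1] and is close in spirit to Weller's theorem on fair division [14]. As in [13] and [10], the results describe what the no-regret property permits. They do not predict the path of a particular algorithm.

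## 2 Preliminaries

### 2.1 Models of Oligopoly

Our general model is a version of winner-take-all price competition [3].

**Definition 2.1.** *A Bertrand oligopoly is a game among $n\ge2$ firms in which firm $i$ quotes a price $p_i\in[0,\infty)$. The market price is $P(p)=\min_j p_j$. The utility $u_i(p)$ is bounded and Borel. It equals $0$ if $p_i>P(p)$, and it equals $\pi_i(p_i)$ if firm $i$ alone quotes the market price. Put*
$$m_i(x)=\max\Big\{0,\ \sup_{y\le x}\pi_i(y)\Big\},\qquad M_i=m_i(\infty)=\lim_{x\to\infty}m_i(x).$$
*We call $M_i$ the monopoly profit of firm $i$, and we assume:*

*(A1) Each $m_i$ is continuous, $m_i(0)=0$ and $M_i>0$.*

*(A2) There are Borel weights $w_i(p)\ge0$ with $\sum_i w_i(p)\le1$ and $u_i(p)\le w_i(p)\,m_i(P(p))$.*

Assumption (A2) only restricts ties. It holds for all profit functions if ties are broken by lottery. It also holds if tied firms split the demand and average costs are nonincreasing. The main example is the following.

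**Definition 2.2.** *A Bertrand oligopoly has linear costs if $\pi_i(x)=(x-c_i)D(x)$ with $0\le c_1\le\dots\le c_n$, and tied firms split the demand equally. Here $D:[0,\infty)\to[0,\infty)$ is nonincreasing, $xD(x)$ is bounded, and $D(x)>0$ for some $x>c_n$.*

The demand $D$ may be discontinuous. Considering the cases $y\ge c_i$ and $y<c_i$ separately gives
$$\pi_i(x)\le \pi_i(y)^+ +(x-y)D(c_i)\qquad (y<x). \tag{1}$$
So $m_i$ is Lipschitz with constant $D(c_i)$, and (A1) holds. The Bertrand theorem of [13] concerns the case $D(x)=(a-x)^+/b$ with $c_1=\dots=c_n$.

### 2.2 Regret Minimization

For a distribution $\mu$ on price profiles, write
$$U_i(\mu)=\mathbb E_\mu\, u_i(p),\qquad B_i(\mu)=\sup_{x}\ \mathbb E_\mu\, u_i(x,p_{-i}).$$
The distribution is a *CCE* if $B(\mu)\le U(\mu)$. Inequalities between vectors, weak or strict, are coordinatewise.

**Definition 2.3.** *Let $\mu_T$ be the empirical distribution of the first $T$ profiles of a history $p^1,p^2,\dots$. The average regret of firm $i$ is $B_i(\mu_T)-U_i(\mu_T)$. The history has no regret if this quantity has nonpositive limit superior for every $i$. A vector $v$ is sustainable if $U(\mu_T)\to v$ for some no-regret history.*

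The passage from distributions to histories is standard.

**Lemma 2.4.** *Let $\mu^1,\mu^2,\dots$ have finite supports, with $U(\mu^k)\to v$ and $\limsup_k B_i(\mu^k)\le v_i$ for all $i$. Then $v$ is sustained by a history that uses only profiles from these supports.*

*Proof.* Utilities are bounded, so after a vanishing perturbation we may assume that each $\mu^k$ has rational probabilities. It is then the empirical distribution of a block of some length $\ell_k$. For $k=1,2,\dots$, play block $k$ a total of $k\ell_{k+1}$ times. At time $T$, the unfinished block occupies $o(T)$ periods. The finished blocks form a mixture of the $\mu^k$ in which the weight of each fixed $k$ tends to zero. The claim follows because $U$ is linear and each $B_i$ is convex. □

In particular, every limit point of the average profits of a no-regret history is sustainable.

## 3 General Bertrand Oligopolies

Our main result applies to every market of Definition 2.1.

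**Theorem 3.1.** *In every Bertrand oligopoly with $n$ firms:*

*(i) Some sustainable vector $v$ has $v_i\ge e^{1-n}M_i$ for all $i$.*

*(ii) For every $\theta<e^{1-n}$ there is a CCE $\mu$ with finite support and $U_i(\mu)\ge\theta M_i$ for all $i$. In each of its profiles a single firm serves the market, at a positive profit.*

*(iii) If $\eta\ge0$ and a distribution $\mu$ satisfies $B_i(\mu)\le U_i(\mu)+\eta M_i$ for all $i$, then*
$$\min_i\frac{U_i(\mu)}{M_i}\le e^{1-n}+(n-1)\eta .$$

Part (iii) covers CCEs, with $\eta=0$, and finite histories, with $\mu=\mu_T$.

To see the idea, rank the periods by market price, from rank $s=0$ for the highest price to $s=1$ for the lowest. A firm that always undercuts the price of rank $s$ wins at least a fraction $s$ of the periods. Suppose that deviations of firm $j$ are to earn at most $d_j$, where $d\ge0$. Then the price of rank $s\in(0,1]$ cannot exceed the *cap*
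$$\kappa_d(s)=\max\{x\in[0,\infty]:\ s\,m_j(x)\le d_j\text{ for all }j\}.$$
The value of rank $s$ to firm $i$ is $f_i^d(s)=m_i(\kappa_d(s))$. By definition,
$$s\,f_i^d(s)\le d_i. \tag{2}$$
The cap is nonincreasing in $s$ and nondecreasing in $d$. Since the $m_j$ are continuous on $[0,\infty]$, the maximum exists, and it is continuous along increasing sequences of $s$ and along decreasing sequences of $d$. If $\kappa_d(s)$ is finite, then (2) is an equality for some $i$.

It remains to decide which firm sells at each rank. A *division* is a measurable map $\sigma:(0,1]\to[0,1]^n$ with $\sum_i\sigma_i\le1$. The profit vectors produced by divisions form the set
$$K(d)=\Big\{\Big(\int_0^1\sigma_i(s)f_i^d(s)\,ds\Big)_{i\le n}:\ \sigma\text{ a division}\Big\}.$$

**Theorem 3.2.** *A vector $v$ is sustainable if and only if $v\ge0$ and $v\in K(v)$. Equivalently, $v\ge0$ and*
$$\sum_i\omega_iv_i\le\int_0^1\max_i\ \omega_if_i^v(s)\,ds\qquad\text{for all }\omega\ge0 .$$

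Both theorems follow from four lemmas.

**Lemma 3.3.** *(a) The set $K(d)$ is convex and compact, grows with $d$, and contains every nonnegative vector that lies below one of its elements. If $d^k\to d$, and either $d>0$ or $d^k$ is decreasing, then $K(d^k)\to K(d)$ in Hausdorff distance.*

*(b) If $d>0$ and $t=\min_i d_i/M_i\le1$, then*
$$\max_{v\in K(d)}\ \sum_i\frac{v_i}{d_i}=1+\ln\frac1t .$$

*Proof.* (a) The divisions form a convex, weak\*-compact subset of $(L^\infty)^n$, and $K(d)$ is its image under a weak\*-continuous linear map. Scaling down the $\sigma_i$ produces any smaller nonnegative vector. Together with the monotonicity of $f_i^d$ in $d$, this shows that $K(d)$ grows with $d$.

Using the same division for $d^k$ and $d$ bounds the Hausdorff distance by $\sum_i\|f_i^{d^k}-f_i^d\|_1$. It therefore suffices to prove convergence almost everywhere. For decreasing sequences this was noted above. If $d>0$ and $1<\gamma<1/s$, then eventually $d/\gamma\le d^k\le\gamma d$, and so
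$$f_i^d(\gamma s)\le f_i^{d^k}(s)\le f_i^d(s/\gamma).$$
This gives convergence at every continuity point $s<1$ of the monotone function $f_i^d$.

(b) For $s\le t$ the cap is infinite, so $f_i^d(s)=M_i$ for all $i$. For $s>t$ the cap is finite, so (2) is tight for some $i$. Hence
$$\max_i\frac{f_i^d(s)}{d_i}=\min\Big\{\frac1s,\frac1t\Big\}. \tag{3}$$
The best division gives each rank to a firm attaining this maximum. Integrating (3) yields $1+\ln(1/t)$. □

The next lemma shows that every distribution respects the caps.

**Lemma 3.4.** *Let $\mu$ be any distribution on price profiles.*

*(a) For every $i$ and every price $x$, we have $B_i(\mu)\ge m_i(x)\,\mu(\min_{j\ne i}p_j\ge x)\ge m_i(x)\,\mu(P\ge x)$.*

*(b) If $d_i\ge m_i(x)\,\mu(P\ge x)$ for all $i$ and $x$, then $U(\mu)^+\in K(d)$.*

*Proof.* (a) Let $0<\varepsilon<m_i(x)$ and $Y=\{y<x:\pi_i(y)>m_i(x)-\varepsilon\}$. The set $Y$ is infinite. Otherwise $m_i$ would be at most $m_i(x)-\varepsilon$ to the left of $\min(Y\cup\{x\})$ and larger at that point, contrary to (A1). So there are prices $y\in Y$ that tie with the lowest rival quote with arbitrarily small probability.

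Deviating to such a $y$ earns more than $m_i(x)-\varepsilon$ whenever all rivals quote at least $x$. It earns a nonnegative amount whenever there is no tie. Since utilities are bounded, the claim follows when $m_i(x)>0$. Such an $x$ exists, so $B_i(\mu)\ge0$, which covers the case $m_i(x)=0$.

(b) Draw $p$ from $\mu$ and an independent uniform $\xi\in(0,1)$. Let $s=\mu(P>z)+\xi\,\mu(P=z)$, evaluated at $z=P(p)$. This is the usual randomized quantile transform, so $s$ is uniform. The hypothesis gives $s\,m_j(P(p))\le d_j$ for all $j$, that is, $P(p)\le\kappa_d(s)$. By (A2), $u_i(p)\le w_i(p)f_i^d(s)$. The division $\sigma_i(s)=\mathbb E[w_i(p)\mid s]$ therefore satisfies $U_i(\mu)\le\int\sigma_if_i^d$. Now apply Lemma 3.3(a). □

Conversely, every division can be implemented.

**Lemma 3.5.** *Let $d\ge0$, $v\in K(d)$ and $\varepsilon>0$. There is a distribution $\mu$ with finite support such that $|U_i(\mu)-v_i|\le\varepsilon$ and $B_i(\mu)\le d_i+\varepsilon$ for all $i$. In each of its profiles a single firm serves the market, at a positive profit.*

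*Proof.* Let $\kappa$ and $f_i$ refer to the vector $d+\varepsilon\mathbf 1$. By Lemma 3.3(a), some division $\sigma$ has $\int\sigma_if_i=v_i$ for all $i$.

Whenever $x\in[0,\infty]$ and $m_i(x)>0$, continuity provides finite prices $y<z\le x$ with $\pi_i(y)>\max\{0,m_i(x)-\varepsilon/2\}$. Let $p[i,x]$ be the profile in which firm $i$ quotes $y$ and all other firms quote $z$. Some firm $j$ has $f_j(1)>0$, because either $\kappa(1)=\infty$ or a constraint is tight. Choose $x_0\le\kappa(1)$ with $0<m_j(x_0)\le\varepsilon$, and call $p[j,x_0]$ the default profile.

Fix an integer $N\ge 2\max_iM_i/\varepsilon$ and write $\bar s=\lceil Ns\rceil/N$. Draw $s$ uniformly, then select firm $i$ with probability $\sigma_i(s)$. If firm $i$ is selected and $f_i(\bar s)>0$, play $p[i,\kappa(\bar s)]$. In all other cases play the default profile. This defines $\mu$, and its support is finite.

By monotonicity, $0\le\int(f_i(s)-f_i(\bar s))\,ds\le M_i/N\le\varepsilon/2$, so $U_i(\mu)\ge v_i-\varepsilon$. The default profile pays at most $\varepsilon$, so $U_i(\mu)\le v_i+\varepsilon$.

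All quotes are at most $\kappa(s)$. A deviation of firm $i$ to $x$ earns at most $m_i(x)$, by (A2), and earns nothing unless $x\le\kappa(s)$. That event implies $s\,m_i(x)\le d_i+\varepsilon$. As $s$ is uniform, the deviation earns at most $d_i+\varepsilon$ in expectation. □

Raising $d_i$ relaxes the caps for everyone, but it also raises what firm $i$ must be paid. The last lemma balances these effects for all firms at once.

**Lemma 3.6.** *Let $r\ge1$ and $t=e^{1-nr}$. There is a vector $d$ with $tM_i\le d_i\le M_i$ for all $i$ and $rd\in K(d)$. Moreover, $rd$ is produced by a division in which, for almost every $s$, we have $\sum_i\sigma_i(s)=1$ and $\sigma_i(s)=0$ unless $f_i^d(s)\ge d_i$.*

*Proof.* Let $X=\prod_i[tM_i,M_i]$ and $Y=\prod_i[0,M_i]$. Map each $(d,v)\in X\times Y$ to the set
$$\operatorname*{arg\,max}_{d'\in X}\sum_i d_i'(v_i-rd_i)\ \times\ \operatorname*{arg\,max}_{v'\in K(d)}\sum_i\frac{v_i'}{d_i}.$$
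By Lemma 3.3(a), this correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(d,v)$.

If $v_i>rd_i$, then $d_i=M_i$ and so $v_i>M_i$, which is impossible. Hence $v\le rd$. If $v_i<rd_i$ for some $i$, then $d_i=tM_i$, and Lemma 3.3(b) gives
$$nr>\sum_j\frac{v_j}{d_j}=1+\ln\frac1t=nr .$$
This is also impossible, so $v=rd$.

Finally, $v$ maximizes $\sum_iv_i/d_i$ over $K(d)$. A division producing $v$ must therefore assign almost every rank in full to firms that maximize $f_i^d(s)/d_i$. By (3), this maximum is at least $1$. □

*Proof of Theorem 3.2.* If $v\ge0$ and $v\in K(v)$, then $v$ is sustainable by Lemmas 3.5 and 2.4.

Conversely, let a history sustain $v$, and fix $\varepsilon>0$. For large $T$ we have $0\le B(\mu_T)\le v+\varepsilon\mathbf1$. As $\varepsilon$ is arbitrary, $v\ge0$. Lemma 3.4 gives $U(\mu_T)^+\in K(v+\varepsilon\mathbf 1)$ for large $T$. Letting $T\to\infty$ and then $\varepsilon\downarrow0$, we get $v\in K(v)$ from Lemma 3.3(a).

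The integral in the theorem is the support function of $K(v)$ in direction $\omega$. Nonnegative directions suffice, because the support function takes the same value at $\omega$ and at $\omega^+$, and $v\ge0$. □

*Proof of Theorem 3.1.* (i) Apply Lemma 3.6 with $r=1$. The resulting $d$ is sustainable by Theorem 3.2.

(ii) Choose $r>1$ with $e^{1-nr}\ge\theta$, and take $d$ from Lemma 3.6. Apply Lemma 3.5 with $v=rd$ and $\varepsilon=\frac12(r-1)\min_id_i$. Then
$$U_i(\mu)\ge rd_i-\varepsilon\ge d_i+\varepsilon\ge B_i(\mu),$$
and $d_i\ge\theta M_i$.

(iii) Let $\theta=\min_iU_i(\mu)/M_i$. By (A2) the shares sum to at most $1$, so $\theta\le1/2$. We may therefore assume $\theta>0$ and $\eta\le1/2$. Put $d_i=U_i(\mu)+\eta M_i$ and $t=\min_id_i/M_i=\theta+\eta\le1$. Lemma 3.4 gives $U(\mu)\in K(d)$. Since $U_i(\mu)/d_i\ge1-\eta/t$, Lemma 3.3(b) gives
$$n-\frac{n\eta}{t}\le1+\ln\frac1t .$$
Thus $e^{1-n}\ge te^{-n\eta/t}\ge t-n\eta=\theta-(n-1)\eta$. □

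The best share that can be guaranteed to all firms is thus about 36.8% with two firms, 13.5% with three and 5.0% with four, however unequal the firms are.

If the $\pi_i$ are continuous, parts (i) and (ii) hold even without (A2), and so they extend to convex costs with split demand. Indeed, these parts use (A2) only in Lemma 3.5, to bound the payoff of a deviator who ties. Lower all quotes there by a common amount, drawn uniformly from $N'$ distinct tiny values. Profits change arbitrarily little, and any fixed deviation ties with probability at most $1/N'$.

Part (iii) does need (A2), because of the equilibria found by Dastidar [5]. With two firms, demand $(1-x)^+$ and cost $q^2$, we have $M_i=1/8$, and the Nash equilibrium $(1/2,1/2)$ pays each firm $1/16$.

## 4 Bertrand Oligopolies with Linear Costs

We now turn to the markets of Definition 2.2. Here the ranks can be handed out in intervals, with the lowest prices going to the most efficient firm. Theorem 3.2 then becomes a sequential test with $n$ integrals, like a moving-knife procedure [6].

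**Lemma 4.1.** *A vector $v\ge0$ is sustainable if and only if there are $1=t_0\ge t_1\ge\dots\ge t_n\ge0$ with*
$$\int_{t_i}^{t_{i-1}}f_i^v(s)\,ds=v_i\qquad\text{for all }i.$$

*Proof.* The condition is sufficient by Theorem 3.2. For necessity, we first show that
$$m_j(x)\,m_i(y)\le m_i(x)\,m_j(y)\qquad(i<j,\ x\le y\le\infty). \tag{4}$$
Take $x'\le x$ and $y'\le y$ with $\pi_j(x')>0$ and $\pi_i(y')>0$. If $y'\le x'$, then $\pi_i(y')\le m_i(x)$ and $\pi_j(x')\le m_j(y)$. If $y'>x'$, then
$$(x'-c_i)(y'-c_j)-(x'-c_j)(y'-c_i)=(y'-x')(c_j-c_i)\ge0,$$
so $\pi_j(x')\pi_i(y')\le\pi_i(x')\pi_j(y')$. In both cases $\pi_j(x')\pi_i(y')\le m_i(x)m_j(y)$, which proves (4).

Write $f_i=f_i^v$. For $i<j$ we have $f_j\le f_i$, and by (4) the ratio $f_j/f_i$ is nonincreasing in $s$ on the set where $f_i>0$.

Suppose that a division $\sigma$ of $(0,\tau]$ gives each firm $j\ge i$ at least $v_j$. By Theorem 3.2 this holds for $i=1$ and $\tau=1$. We find $t\le\tau$ with $\int_t^\tau f_i=v_i$, and a division of $(0,t]$ that gives each firm $j>i$ at least $v_j$. The lemma then follows by induction.

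If $v_i=0$, take $t=\tau$. Otherwise scale $\sigma_i$ so that firm $i$ gets exactly $v_i$, and choose $t$ with $\int_t^\tau f_i=v_i$. Put $V_j=\int_t^\tau\sigma_jf_i$ for $j>i$. Then
$$V:=\int_0^t\sigma_if_i=\int_t^\tau(1-\sigma_i)f_i\ \ge\ \sum_{j>i}V_j .$$
On $(0,t]$, give firm $j>i$ the weight $\sigma_j+(V_j/V)\sigma_i$, reading $0/0$ as $0$. These weights form a division.

Let $\rho_j$ be the supremum of $f_j/f_i$ over the points of $(t,\tau]$ where $f_i>0$. Then $f_j\le\rho_jf_i$ on $(t,\tau]$ and $f_j\ge\rho_jf_i$ on $(0,t]$. So firm $j$ loses at most $\rho_jV_j$ and gains at least $\rho_jV_j$. □

We consider three rules on which prices may be quoted. The proofs of the theorems are in Appendix A.

**A) Arbitrary quotes**

A firm's position in the cost ranking limits its share, whatever the sizes of the cost gaps.

**Theorem 4.2.** *(i) Every sustainable $v$ satisfies $\sum_{j\ge k}v_j/M_j\le e^{1-k}$ for $k=1,\dots,n$. The largest sustainable profit of firm $n$ is exactly $e^{1-n}M_n$.*

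*(ii) Exactly one sustainable vector has $v_n=e^{1-n}M_n$. To compute it, set $x_{n-1}=\infty$, and for $i=n-1,\dots,1$ let $x_{i-1}$ be any solution of $m_i(x_{i-1})=m_i(x_i)/e$. Then $v_i=e^{-i}m_i(x_i)$ for $i<n$. For $n=2$ the vector is $(M_1/e,\,M_2/e)$.*

Asymmetry can also reverse the usual comparison with Cournot competition. Take $D(x)=(1-x)^+$, $c_1=0$ and $c_2=2/5$. In the Cournot game with inverse demand $1-Q$, average no-regret profits converge to the Nash profits [7, 13], which are $(49/225,\,1/225)\approx(0.2178,\,0.0044)$.

In the Bertrand game, $v=(0.22,\,0.007)$ is sustainable. On $(0,7/90]$ the cap is infinite, and these ranks give firm 2 the profit $\frac7{90}M_2=0.007$. Since $m_2(c_2)=0$ and $m_1(c_2)=0.24$, we have $f_1^v(s)\ge\min\{0.24,\,0.22/s\}$. The remaining ranks therefore give firm 1 at least
$$0.24\Big(\frac{11}{12}-\frac7{90}\Big)+0.22\ln\frac{12}{11}>0.22 .$$
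So both firms can earn strictly more by competing on price.

**B) No quotes below cost**

In our constructions no firm sells at a loss, but a losing firm may quote below its cost. One may wish to exclude such quotes. Let $L=m_1(c_2)$, which is the leader's profit in the conventional equilibrium outcome.

**Theorem 4.3.** *Consider histories in which $p_i\ge c_i$ for every firm in every period.*

*(i) Such a history can sustain $v$ if and only if $v$ is sustainable and $v_1\ge L$.*

*(ii) If $L\le e^{1-n}M_1$, then such a history can sustain a share of at least $e^{1-n}$ for every firm.*

*(iii) For every $\lambda\in(e^{1-n},1]$ there is a market with $L=\lambda M_1$ in which the average profits of every such no-regret history converge to $(L,0,\dots,0)$.*

*(iv) If $D(x)=(a-x)^+/b$, then such a history can sustain positive profits for all firms if and only if $c_2<(a+c_1)/2$.*

Parts (ii) and (iii) identify the exact threshold over all demand curves. Part (iv) treats the linear demand of [13]. There, all firms can profit exactly when the second lowest cost is below the leader's monopoly price.

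**C) Discrete prices**

Finally, restrict quotes and deviations to a grid $\Gamma=\{h,2h,\dots,Nh\}$, with $D=0$ above $Nh$. A demand given only on $\Gamma$, as in [10], is extended by rounding prices up to the grid. In that case $M_i$ is the monopoly profit on the grid.

**Theorem 4.4.** *Let $\eta=\max_i hD(c_i)/M_i$, and suppose that $\eta\le e^{-n}/(2n)$. Then the grid game has a CCE in which every firm has a share of at least $e^{1-n}-4n\eta$. In every CCE of the grid game, some firm has a share of at most $e^{1-n}+(n-1)\eta$.*

For a fixed market, $\eta=O(h)$. The best common share therefore tends to $e^{1-n}$ as the grid is refined.

## A Proofs from Section 4

*Proof of Theorem 4.2.* Write $f_i=f_i^v$ and take $t_0,\dots,t_n$ from Lemma 4.1.

(i) We may assume that $v_j>0$ for some $j\ge k$. Then $t_{k-1}>0$, and $f_j(s)>0$ for some $s$. For $i<k$, inequality (2) gives $v_i\ge sf_i(s)\ge sf_j(s)>0$. It also gives
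$$v_i=\int_{t_i}^{t_{i-1}}f_i\le v_i\ln\frac{t_{i-1}}{t_i}.$$
Hence $t_i\le t_{i-1}/e$ for $i<k$, and
$$\sum_{j\ge k}\frac{v_j}{M_j}\le\sum_{j\ge k}(t_{j-1}-t_j)\le t_{k-1}\le e^{1-k}.$$
For $k=n$ the bound is attained, by Theorem 3.1(i).

(ii) If $v_n=e^{1-n}M_n$, then both displays are tight for $k=n$. So for $i<n$ we have $t_i=e^{-i}$ and $f_i(s)=v_i/s$ on $(t_i,t_{i-1}]$. Also $f_n=M_n$ on $(0,t_{n-1}]$. These identities hold almost everywhere on the stated intervals, and hence everywhere on them by left continuity.

Put $z_i=\kappa_v(t_i)$ for $0\le i<n$. Then
$$m_n(z_{n-1})=M_n,\qquad m_i(z_{i-1})=e^{i-1}v_i,\qquad m_i(z_i)=e^iv_i\qquad(1\le i<n).$$
In the last equation, "$\ge$" follows from the monotonicity of $f_i$ and "$\le$" from (2).

By (4), if $m_{i+1}(x)=m_{i+1}(y)>0$, then $m_i(x)=m_i(y)$. We show by downward induction that $m_{i+1}(x_i)=m_{i+1}(z_i)>0$. This holds for $i=n-1$. If it holds for some $i\ge1$, then $m_i(x_i)=m_i(z_i)=e^iv_i$, which is the claimed formula for $v_i$. It follows that $m_i(x_{i-1})=e^{i-1}v_i=m_i(z_{i-1})>0$, which completes the induction. □

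*Proof of Theorem 4.3.* (i) The rivals of firm 1 always quote at least $c_2$. Lemma 3.4(a) gives $B_1(\mu_T)\ge L$, so $v_1\ge L$.

Conversely, let $v$ be sustainable with $v_1\ge L$, and run the construction of Lemma 3.5 with $d=v$. Since $m_j(c_2)=0$ for $j\ge2$, we have $\kappa(s)\ge c_2$ for all $s$. Raise each quote that is below its firm's cost to that cost. Only losing quotes change, so profits are unaffected. Firms 1 and 2 still quote at most $\kappa(s)$, and every firm has one of them as a rival. The bound on deviations is therefore unaffected as well. Lemma 2.4 finishes the proof.

(ii) The vector of Theorem 3.1(i) has $v_1\ge e^{1-n}M_1\ge L$, so (i) applies.

(iii) Choose $H>1$ with $(n-1)(1-1/H)>\ln(1/\lambda)$. Let $c_1=0$, $c_2=\dots=c_n=1$, and
$$D(x)=\begin{cases}\lambda & x\le1,\\ \lambda/x & 1\le x\le H,\\ \lambda/H & H\le x\le H/\lambda,\\ 0 & x>H/\lambda.\end{cases}$$
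Then $M_1=1$ and $m_1=\lambda=L$ on $[1,H]$. For $j\ge2$ we have $\pi_j(x)=(1-1/x)\pi_1(x)$, so $m_j(x)\ge(1-1/H)m_1(x)$ whenever $x\ge H$.

Let $v$ be a limit point of the average profits. By Lemma 2.4 and part (i), $v$ is sustainable and $v_1\ge\lambda$. Write $f_i=f_i^v$, and let $y$ be the supremum of $sf_1(s)$ over all $s$ with $f_1(s)>\lambda$, or $0$ if there is no such $s$. At any such $s$ the cap exceeds $H$. So (2) gives $v_j\ge(1-1/H)y$ for $j\ge2$.

For $z>\lambda$, the set $\{f_1>z\}$ has measure at most $y/z$. Since $v\in K(v)$ and $f_i\le f_1\le1$,
$$\lambda+(n-1)\Big(1-\frac1H\Big)y\ \le\ \sum_iv_i\ \le\ \int_0^1f_1\ \le\ \lambda+\int_\lambda^1\frac yz\,dz\ =\ \lambda+y\ln\frac1\lambda .$$
The choice of $H$ forces $y=0$. Hence $v=(\lambda,0,\dots,0)$.

(iv) If $c_2\ge(a+c_1)/2$, then $v_1\ge L=M_1$. The shares sum to at most $1$, so the other firms earn nothing.

Now let $c_2<(a+c_1)/2$. If $L=0$, then (ii) applies, so assume $L>0$. Let $\hat K$ refer to the market formed by firms $2,\dots,n$, and take $\hat d>0$ with $\hat d\in\hat K(\hat d)$. Such a vector exists by Lemma 3.6 if $n\ge3$, and for $n=2$ we take $\hat d_2=M_2$. For $0<t<\min\{L/M_1,1/2\}$, put
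$$v=(L,\ t\hat d_2,\ \dots,\ t\hat d_n).$$
On $(0,t]$ the constraint of firm 1 is vacuous, so $\kappa_v(s)$ equals the cap of the smaller market at rank $s/t$. This interval can therefore be divided so that each firm $j\ge2$ receives $t\hat d_j$.

Give $(t,1]$ to firm 1. For $j\ge2$ and $x\ge0$ we have $m_j(c_2+x)\le D(c_2)x$, and $\pi_1'(c_2)>0$. So we can choose $\alpha,\beta>0$, independent of $t$, such that
$$\alpha D(c_2)\le\min_j\hat d_j,\qquad \alpha\beta\le L,\qquad m_1(c_2+x)\ge L+\beta x\quad(0\le x\le\alpha).$$
For $s>t$, the price $c_2+\alpha t/s$ satisfies the constraints of all firms $j\ge2$. Hence
$$f_1^v(s)\ge\min\{L/s,\ L+\alpha\beta t/s\}.$$
The minimum is always at least $L$, and for $s\le1/2$ it equals the second term. Thus
$$\int_t^1f_1^v\ \ge\ L(1-t)+\alpha\beta\,t\ln\frac1{2t},$$
which is at least $L$ for small $t$. So $v\in K(v)$, and Theorem 3.2 and part (i) apply. □

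*Proof of Theorem 4.4.* We begin with a rounding fact. Suppose that $\pi_i(z)>\eta M_i$. Then $c_i+h<z\le Nh$. Let $z'$ be the largest grid price strictly below $z$. It satisfies $c_i<z'<Nh$, and (1) gives
$$\pi_i(z')\ge\pi_i(z)-\eta M_i>0. \tag{5}$$

For the upper bound, let $\mu$ be a CCE of the grid game. Deviating to $Nh>c_n$ shows that $U_i(\mu)\ge0$. If $z\le x$ and $\pi_i(z)>\eta M_i$, then deviating to $z'$ shows that $U_i(\mu)\ge(\pi_i(z)-\eta M_i)\,\mu(P\ge x)$. Together these give
$$U_i(\mu)+\eta M_i\ge m_i(x)\,\mu(P\ge x)\qquad\text{for all }i\text{ and }x.$$
So Lemma 3.4(b) applies with $d_i=U_i(\mu)+\eta M_i$, and the proof of Theorem 3.1(iii) goes through unchanged.

For the lower bound, consider $\varphi(t)=t\ln(e^{1-n}/t)$. It is concave and falls from $e^{-n}$ to $0$ on $[e^{-n},e^{1-n}]$. Choose $t$ in this interval with $\varphi(t)=2n\eta$. Concavity gives $\varphi(t)\ge(e^{1-n}-t)/(e-1)$, so $t\ge e^{1-n}-4n\eta$. Put $r=1+2\eta/t$, so that $t=e^{1-nr}$. Take $d$ and $\sigma$ from Lemma 3.6.

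Draw $s$ uniformly and select firm $i$ with probability $\sigma_i(s)$. Almost surely some firm $i$ is selected, and $f_i^d(s)\ge d_i\ge tM_i>\eta M_i$. Let this firm quote the smallest maximizer $y$ of $\pi_i$ among the grid prices strictly below $\min\{\kappa_d(s),Nh\}$. Let all other firms quote $y+h$. By (5), such a $y$ exists and $\pi_i(y)\ge f_i^d(s)-\eta M_i$. Each firm $i$ therefore earns at least
$$rd_i-\eta M_i\ \ge\ d_i+\eta M_i .$$
A deviation of firm $i$ to $x\in\Gamma$ earns at most $m_i(x)\le m_i(x-h)+\eta M_i$. It earns nothing unless $x-h\le\kappa_d(s)$, which implies $s\,m_i(x-h)\le d_i$. Its expected payoff is thus at most $d_i+\eta M_i$. The distribution is a CCE, and every share is at least $t$. □
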